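# Order-optimal tracking in decentralized dynamic optimization with malfunctioning agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks that must follow the minimizer of a sum of time-varying, smooth, strongly convex costs while some agents send arbitrary messages. The minimizer moves by at most $\Theta$ per time slot, and the local gradients at the minimizer are bounded. The costs may otherwise change freely. Let $\kappa$ be the condition number and $R$ the ratio of the gradient bound to the strong convexity constant. Let $D$ be the maximum degree, and $\beta$ the root-mean-square number of malfunctioning neighbors, both divided by the edge expansion of the regular network. Using at most one gradient and one broadcast vector per agent and slot, we obtain a steady-state root-mean-square error of order
$$\kappa\Theta+\min\{R,\ \beta R+\Psi\},$$
where $\Psi=\kappa D\Theta\,(1+\ln\frac{R}{\kappa^{3/2}D\Theta})$ if $\kappa^{3/2}D\Theta\le R$, and $\Psi=(R^2D\Theta)^{1/3}$ otherwise. The bound does not depend on the dimension or the network size. We prove a lower bound of the same order for all randomized algorithms that evaluate one gradient of the current cost per slot. The lower bound is a worst case over networks and holds in sufficiently high dimension. It requires expansion at least one, $D$ above an absolute constant, and either $\kappa\ge81$ or $\Theta\le R$. By comparison, the subgradient method of Xu, Li and Ling has worst-case error at least $\sqrt{R\Theta/2}$ under every tuning their theorem permits, even without malfunctioning agents.

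**Keywords:** Decentralized optimization; Dynamic optimization; Robust optimization; Lower bounds

## 1. Introduction

Let the agents of an undirected network be divided into a set $\mathcal R$ of regular agents and an unknown set $\mathcal M$ of malfunctioning ones. At time $k$, regular agent $i$ holds a private cost $f_i^k:\mathbb R^p\to\mathbb R$ and wants to know
$$\tilde x^{k*}:=\arg\min_{\tilde x}\sum_{i\in\mathcal R}f_i^k(\tilde x).\tag{1}$$
The agents communicate only with their neighbors, and the malfunctioning ones may send anything. We ask how closely the regular agents can follow $\tilde x^{k*}$.

Problems of this form arise in target tracking and adaptive estimation. When all agents are reliable, they have been treated by primal-dual and prediction-correction methods [2,3], and recently in models of streaming data [4]. Yuan et al. [5] bound the tracking error of diffusion when the minimizer moves by at most $\Theta$ per slot and the gradients at the minimizer are bounded. After tuning the stepsize, their bound scales as $\sqrt\Theta$. Their bound for gradient tracking depends on the variation of those gradients, which need not be small when $\Theta$ is. For a single agent, Madden et al. [6] show that online gradient descent has error of order $\kappa\Theta$, and that the optimal order is $\sqrt\kappa\,\Theta$ if old costs may be queried again. Nearly optimal regret for reliable networks is obtained in [7].

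Most guarantees against malfunctioning agents concern static costs. Ben-Ameur et al. [8] use a total variation (TV) penalty to limit the influence of each link. Peng et al. extend this approach to stochastic costs [9], and reach an error that is optimal among subgradient methods for the penalized problem [10]. Clipped gossip is analyzed in [11,12]. The practical rule of [12] requires the algebraic connectivity to exceed four times the malfunctioning weight around every agent.

The closest work is that of Xu, Li and Ling [1], who apply the TV penalty to (1) and take one subgradient step per slot. Their main result (Theorem 2 and Corollary 1 there) bounds the tracking error, provided that a linear system depending on the costs and the faulty values has a small solution at every time. The bound contains a term that involves the degrees of all regular agents. That term remains when there is neither drift nor malfunction. Section 4 shows that in the worst case it exceeds the error of agents who never communicate.

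We replace this theorem by a bound of optimal order, attained by a different algorithm. Our contributions are the following.

1. We design an algorithm that uses at most one gradient and one broadcast vector per slot (Section 2). We bound its error for smooth strongly convex costs with bounded drift and uniformly bounded gradients at the minimizer. The bound holds on every connected regular network and for arbitrary faulty messages, with no solvability condition (Section 3.3).
2. We prove a matching lower bound for all algorithms that evaluate one current gradient per slot (Section 3.4). It is a worst case over networks, in high dimension, and in the parameter range given in the abstract. In that range the two bounds determine the joint dependence on drift, heterogeneity, conditioning, expansion and faulty links up to an absolute constant. We are not aware of an earlier result of this kind for (1), even with $\mathcal M=\emptyset$.
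3. We show that the method of [1] cannot avoid an error of order $\sqrt\Theta$ (Section 4). For small $\Theta$, the drift contributes only $\Theta\log(1/\Theta)$ to our bound.

## 2. Problem formulation and algorithm design

Let $r=|\mathcal R|\ge2$, and let $\mathcal E$ be the set of edges between regular agents. The neighbor set $\mathcal N_i$ of agent $i$ splits into regular neighbors $\mathcal R_i$ and malfunctioning neighbors $\mathcal M_i$. In slot $k$, each regular agent performs three steps.

*Step 1.* It may evaluate $\nabla f_i^k$ at one point of its choice.

*Step 2.* It sends a message to its neighbors and receives theirs.

*Step 3.* It outputs an estimate $x_i^k$.

Malfunctioning agents may know everything, collude, and send different messages to different neighbors. A missing or malformed message is read as zero.

For a stacked vector $x$, indexed by regular agents or by edges, put $\|x\|_{\rm av}=\|x\|/\sqrt r$, where $\|\cdot\|$ is the Euclidean norm. Let $[c]$ stack $r$ copies of $c\in\mathbb R^p$. The tracking error is
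$$e^k:=\|x^k-[\tilde x^{k*}]\|_{\rm av}.$$
Let $A$ be the node-edge incidence matrix of $(\mathcal R,\mathcal E)$, acting blockwise, so that $(A^Tx)_{(i,j)}=x_i-x_j$. Let $\Pi_\tau$ be the projection onto the Euclidean ball of radius $\tau$. The constants $L,\mu,G,d,h$ used below are defined in Section 3.1.

As in [1,8], we rely on the TV penalty, but we use Euclidean norms and work with dual variables. The minimizer of $\frac12\|x-v\|^2+\tau\sum_{(i,j)\in\mathcal E}\|x_i-x_j\|$ is $v-Au$, where $u$ solves
$$\min\{\|v-Au\|^2:\ \|u_e\|\le\tau\text{ for all }e\in\mathcal E\}.\tag{2}$$
One may think of $u_e$ as the total amount moved across edge $e$. Agent $i$ keeps such a *flow* $u_{ij}$ for every $j\in\mathcal N_i$. A faulty link can then displace it by at most $\tau$, however many rounds are run.

Algorithm 1 applies an accelerated projected gradient method [13] to (2). Dual acceleration for TV problems is due to Beck and Teboulle [14], and a dual view of robust gossip appears in [15].

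> **Algorithm 1.** $\mathrm{Exchange}(v,u)$ at regular agent $i$.
>
> Input: $v_i$, and flows $u_{ij}$ for $j\in\mathcal N_i$. Set $z_{ij}=u_{ij}$.
>
> For $t=1,\dots,T$, with $\theta_t=2/(t+1)$ and one slot per iteration:
> 1. Broadcast $w_i=v_i-\sum_{j\in\mathcal N_i}\big((1-\theta_t)u_{ij}+\theta_tz_{ij}\big)$ and receive $w_j$, $j\in\mathcal N_i$.
> 2. Set $z_{ij}\leftarrow\Pi_\tau\big(z_{ij}+\frac t{8d}(w_i-w_j)\big)$.
> 3. Set $u_{ij}\leftarrow(1-\theta_t)u_{ij}+\theta_tz_{ij}$.
>
> Return the flows $u_{ij}$.

The tracking method has two integer parameters, $1\le K\le\kappa$ and $S\ge0$. It uses
$$\eta=\frac1{2L},\qquad\sigma=\frac{K\eta G}4,\qquad\tau=\frac{16\sigma}h,\qquad T=\Big\lceil\frac{272\,d}h\Big\rceil,\tag{3}$$
and runs in epochs of $P=K+(S+1)T$ slots.

> **Algorithm 2.** Robust tracking at regular agent $i$.
>
> Set $y_i=x_i^0$. In every slot, output the current $y_i$. In the epoch that begins at time $k+1$:
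> 1. *Local steps.* Set $q_i^0=0$. For $t=1,\dots,K$, compute
> $$q_i^t=\tfrac t{t+1}\big(q_i^{t-1}-\eta\nabla f_i^{k+t}(y_i+q_i^{t-1})\big).$$
> Set $s_i=q_i^K/2$ and $\hat s_i=\Pi_\sigma(s_i)$.
> 2. *Warm start.* Set $u=0$, and repeat $S$ times $u\leftarrow\mathrm{Exchange}(\hat s,u)$.
> 3. *Update.* Set $u\leftarrow\mathrm{Exchange}(y+s,u)$, and then $y_i\leftarrow y_i+s_i-\sum_{j\in\mathcal N_i}u_{ij}$.

The local steps are anchored as in Halpern's iteration [16]. The warm start finds a flow that cancels the differences between the local steps, in the spirit of a control variate [17]. Clipping guarantees that such a flow exists. The clipped vectors only initialize the last exchange, which acts on the unclipped ones. This is why we need no condition linking $\kappa$ to the number of faults. Epochs of fixed length are also used in [6,7].

## 3. Performance analysis

Section 3.1 states the assumptions, and Section 3.2 analyzes Algorithm 1. Sections 3.3 and 3.4 give the upper and lower bounds. Proofs are in the appendices.

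### 3.1. Assumptions

We use the five assumptions of [1], with explicit uniform constants. They hold for all $i\in\mathcal R$ and all $k$.

**Assumption 1 (Lipschitz gradients).** The gradient of $f_i^k$ is $L$-Lipschitz.

**Assumption 2 (Strong convexity).** The cost $f_i^k$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3 (Gradients at the optimum).** $\|\nabla f_i^k(\tilde x^{k*})\|\le G$, with $G>0$.

**Assumption 4 (Network).** We have $|\mathcal N_i|\le d$. For some $h>0$, every $U\subseteq\mathcal R$ is joined to $\mathcal R\setminus U$ by at least $h\min\{|U|,r-|U|\}$ edges.

**Assumption 5 (Drift).** $\|\tilde x^{k*}-\tilde x^{(k-1)*}\|\le\Theta$, with $\Theta>0$.

Every connected regular network satisfies Assumption 4 for some $d$ and $h$. The largest valid $h$ is its edge expansion. Let $\beta$ be any number such that
$$\Big(\frac1r\sum_{i\in\mathcal R}|\mathcal M_i|^2\Big)^{1/2}\le\beta h,\tag{4}$$
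and define
$$\kappa=\frac L\mu,\qquad R=\frac G\mu,\qquad D=\frac dh\ge1,\qquad Y=\frac R{D\Theta}.$$
The optimal error will have the order of
$$E_*:=\kappa\Theta+\min\{R,\ \beta R+\Psi\},\qquad
\Psi:=\begin{cases}\kappa D\Theta\,\big(1+\ln(Y/\kappa^{3/2})\big),&Y\ge\kappa^{3/2},\\[2pt](R^2D\Theta)^{1/3},&Y<\kappa^{3/2}.\end{cases}\tag{5}$$

### 3.2. Accuracy of the exchange routine

Call $\delta=[\delta_i]$ *balanced* if $\sum_{i\in\mathcal R}\delta_i=0$. The first lemma is an error bound for (2). It says that a flow which nearly meets a balanced demand is close to one that meets it exactly within the same capacities. The proof is in Appendix A.

**Lemma 1.** *Let Assumption 4 hold, and let $\delta$ be balanced with $\max_i\|\delta_i\|\le\tau h/8$. For every $u=[u_e]$ with $\max_e\|u_e\|\le\tau$, there is $F=[F_e]$ such that*
$$\max_e\|F_e\|\le\tau,\qquad AF=\delta,\qquad\|F-u\|\le\frac{17\sqrt d}h\,\|\delta-Au\|.$$

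Restarting an accelerated method under an error bound is a known route to linear convergence [18]. What matters here is that the constant in Lemma 1 depends on neither $r$ nor $p$.

Call flows $u_{ij}$ *admissible* if $\|u_{ij}\|\le\tau$ on all links and $u_{ij}=-u_{ji}$ on $\mathcal E$. Algorithm 1 preserves admissibility. Write $(\operatorname{div}u)_i=\sum_{j\in\mathcal N_i}u_{ij}$, and let $Au$ denote $A$ applied to the flows on $\mathcal E$. By (4), admissible flows satisfy
$$\|\operatorname{div}u-Au\|_{\rm av}\le\nu:=\tau\beta h=16\beta\sigma.\tag{6}$$

The next lemma shows that acceleration does not amplify the faulty messages. The proof is in Appendix B.

**Lemma 2.** *Let Assumption 4 hold, let $u$ be admissible, and let $u^+=\mathrm{Exchange}(v,u)$. For every $c\in\mathbb R^p$ and every balanced $\delta$ with $\max_i\|\delta_i\|\le2\sigma$,*
$$\|v-\operatorname{div}u^+-[c]\|_{\rm av}^2\le\big(\|v-\delta-[c]\|_{\rm av}+2\nu\big)^2+\tfrac1{16}\|\delta-Au\|_{\rm av}^2.\tag{7}$$

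### 3.3. Tracking performance

Up to a balanced vector that the exchange can remove, the local steps contract toward the minimizer. The proof is in Appendix C.

**Lemma 3.** *Let Assumptions 1–3 and 5 hold. Consider the epoch beginning at time $k+1$, and put $c=\tilde x^{(k+1)*}$ and $\gamma=K/(16\kappa)$. There is a balanced $\delta$ with $\max_i\|\delta_i\|\le\sigma$ such that*
$$\Big(\|y+s-\delta-[c]\|_{\rm av}^2+\tfrac18\|s-\delta\|_{\rm av}^2\Big)^{1/2}\le\Big((1-\gamma)\|y-[c]\|_{\rm av}^2+20\sigma^2\mathbf 1_{K>1}\Big)^{1/2}+2K\Theta.\tag{8}$$

Lemmas 2 and 3 lead to the main upper bound. It is proved, together with its corollary, in Appendix D.

**Theorem 1.** *Under Assumptions 1–5 and (4), for all initial points and all faulty messages, Algorithm 2 satisfies*
$$e^k\le\Big(1-\frac K{32\kappa}\Big)^{\lfloor k/P\rfloor}e^0+192\,\beta R+\frac\omega2\sqrt{\frac K\kappa}\,R+\frac{98\,\kappa P}K\,\Theta,\tag{9}$$
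*where $\omega=4^{-S}$ if $K=1$, and $\omega=5$ if $K>1$.*

**Corollary 1.** *Under the same assumptions, $\limsup_ke^k\le C\,E_*$ for an absolute constant $C$, if the agents use the following rule.*

- *If $\beta R+\Psi\ge R$, each runs gradient descent on its own cost with stepsize $1/L$.*
- *Otherwise, if $Y\ge\kappa^{3/2}$, they run Algorithm 2 with $K=1$ and $S=\lceil\log_4(Y/\kappa^{3/2})\rceil$.*
- *Otherwise they run Algorithm 2 with $K=\lfloor\kappa/Y^{2/3}\rfloor$ and $S=0$.*

**Remark 1.** Theorem 1 holds for any number of malfunctioning agents, although it is informative only for small $\beta$. It does not assert exact consensus, so it is consistent with the breakdown results of [12]. With $K=1$ and any fixed $S$, the algorithm needs only $L$, $G$, $d$ and $h$. The tuning in Corollary 1 also uses $\mu$, $\Theta$ and $\beta$. We have not optimized the numerical constants.

### 3.4. Lower bound

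An *algorithm* now means any deterministic or randomized procedure that follows Steps 1–3. Its memory, computation and message size are unlimited. It may know the whole network and all the constants, but not $\mathcal M$ or the costs.

The next lemma hides a target that moves along a straight line. Each new component of its direction is shown first to a set $I$ of agents, which may be small. The curvature that determines the remaining components is placed at a large set $W$, in a region that those agents do not know how to find. The proof is in Appendix E.

**Lemma 4.** *Fix a network with $\mathcal M=\emptyset$, and nonempty sets $I,W\subseteq\mathcal R$ with $|I|=\rho r$ and $|W|\ge r/2$. Let $N,T_0\ge1$ be integers with $\kappa\ge1+80(N-1)$, and let $0<\vartheta\le\Theta$. Suppose that one of the following holds:*

*(a) $\operatorname{dist}(I,W)>T_0$ and $4\mu N^{3/2}T_0\vartheta\le\rho G$;*

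*(b) $I=W=\mathcal R$, $T_0=1$ and $N\ge2$.*

*Then, for all sufficiently large $p$ and every algorithm, some fixed cost sequence satisfying Assumptions 1–3 and 5 gives $\limsup_ke^k\ge NT_0\vartheta/3$ almost surely.*

The construction draws on the distance argument of Scaman et al. [19], on random hidden directions as in [20], and on local smoothing as in [21].

The networks we need are supplied by the next lemma, proved in Appendix F. Part (b) is an indistinguishability argument of the kind used in [11].

**Lemma 5.** *There is an absolute constant $h_0\in(0,1]$ with the following properties. Let $h\ge1$ and $D=d/h\ge D_0:=32/h_0$.*

*(a) There is an integer $\ell\in[h_0D/64,\,D]$ such that, for every integer $m\ge1$, some network with $\mathcal M=\emptyset$ satisfies Assumption 4 and contains sets $I,W$ with*
$$|I|\ge\frac r{6\cdot5^m},\qquad|W|\ge\frac r2,\qquad\operatorname{dist}(I,W)>m\ell.$$

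*(b) For every $\beta>0$ there is a network on which, for every $p$ and every algorithm, some instance satisfying Assumptions 1–5 and (4) gives $\mathbb E[\limsup_ke^k]\ge h_0\min\{\beta,1\}R/12$.*

Combining the two lemmas gives the converse of Corollary 1. The proof is in Appendix G.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $L\ge\mu>0$, $G>0$, $\Theta>0$, $\beta\ge0$, $h\ge1$ and $d\ge D_0h$. Suppose that $\kappa\ge81$ or $\Theta\le R$. Then there is a network such that, for all sufficiently large $p$ and every algorithm, some choice of $\mathcal M$, costs and faulty messages satisfying Assumptions 1–5 and (4) gives*
$$\mathbb E\big[\limsup_ke^k\big]\ge c_0E_*.$$

**Remark 2.** The network in Theorem 2 depends on the parameters, and a particular network or a low dimension may permit a smaller error. As in the bound of [1], faults are measured by the numbers $|\mathcal M_i|$. The instance in Lemma 5(b) has few faulty links but many malfunctioning agents. Some condition such as "$\kappa\ge81$ or $\Theta\le R$" is necessary: when $\kappa=1$, one local gradient step gives error at most $R$ for every $\Theta$.

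## 4. Comparisons

The comparisons in this section are analytical. We report no numerical experiments.

### 4.1. Comparison with the subgradient method

With $\mathcal M=\emptyset$, stepsize $\alpha$ and penalty factor $\lambda$, the update of [1] is
$$x_i^k=x_i^{k-1}-\alpha\nabla f_i^k(x_i^{k-1})-\alpha\lambda\sum_{j\in\mathcal N_i}\operatorname{sign}(x_i^{k-1}-x_j^{k-1}).\tag{10}$$

Consider first the bound in [1, Corollary 1], for costs with strong convexity constant $\mu$. Its contraction factor $c$ satisfies $1-c\le2\alpha\mu$. After division by $\sqrt r$, its steady-state part is therefore at least
$$\frac{\sqrt2\,\lambda\sqrt p}\mu\Big(\frac1r\sum_i|\mathcal N_i|^2\Big)^{1/2}.\tag{11}$$

Let $h$ be the edge expansion, attained by a set $U$ with $|U|\le r/2$. Let all optimal gradients on $U$ equal one vector of norm $G$, balanced evenly by the other agents. The solvability condition of [1], summed over $U$, forces $\lambda\sqrt p\ge G/h$. Every degree is at least $h$, so (11) is at least $\sqrt2R$ for every $\Theta$. In the same situation, $E_*\to0$ as $\Theta\to0$.

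A sharper analysis of (10) could not reach $E_*$.

**Proposition 1.** *Let $\mathcal M=\emptyset$, let $r$ be even, and take $\operatorname{sign}(0)=0$. For every network, every $\lambda\ge0$ and every $0<\alpha\le1/(2\mu)$, some costs satisfying Assumptions 1–3 and 5 make (10) incur $\limsup_ke^k\ge\sqrt{R\Theta/2}$.*

The stepsize range contains the one allowed in [1]. The proof, in Appendix H, also covers decentralized gradient descent with a doubly stochastic mixing matrix.

### 4.2. Impact of the drift

Up to a constant factor, $E_*$ is the sum of three terms. The term $\kappa\Theta$ is present even when all costs are identical. The term $\min\{\beta,1\}R$ is due to the faults. The term $\min\{R,\Psi\}$ is due to communication delay and has three regimes.

| Drift | Order of $\min\{R,\Psi\}$ | Strategy |
|---|---|---|
| $D\Theta\le R/\kappa^{3/2}$ | $\kappa D\Theta\,(1+\ln\frac R{\kappa^{3/2}D\Theta})$ | One local step, accurate averaging |
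| $R/\kappa^{3/2}\le D\Theta\le R$ | $(R^2D\Theta)^{1/3}$ | Many local steps, one exchange |
| $D\Theta\ge R$ | $R$ | No communication |

In the range of Theorem 2, the logarithm in the first row is necessary. Hence no bound linear in $\Theta$ can hold uniformly over these networks, even without faults. In the second row, the delay term does not depend on the condition number.

## 5. Conclusion

We have bounded the tracking error of a dual TV method under the assumptions of [1], made uniform in time, and without its solvability condition. The bound is optimal up to an absolute constant in the worst-case sense and parameter range of Theorem 2. Open questions include the optimal error on each individual network, the optimal error in low dimension, and whether $E_*$ can be reached without knowing $G$ and $h$.

## Appendix A. Proof of Lemma 1

For $y=[y_i]$, put $\mathrm{TV}(y)=\sum_{(i,j)\in\mathcal E}\|y_i-y_j\|$. We first derive two Poincaré inequalities by standard arguments (cf. [22,23]).

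At least $h|U|(r-|U|)/r$ edges leave any set $U$. Integrating over level sets gives, for scalar $y_i$,
$$\mathrm{TV}(y)\ge\frac h{2r}\sum_{i,j\in\mathcal R}\|y_i-y_j\|.\tag{A.1}$$
The Euclidean norm of $x$ is a fixed multiple of $\mathbb E|\langle g,x\rangle|$ for a standard Gaussian vector $g$. Hence (A.1) also holds for vectors.

Let $\Gamma(x)=\|x\|x$, applied blockwise to stacked vectors. Then
$$\langle\Gamma(x)-\Gamma(x'),x-x'\rangle=\tfrac12(\|x\|+\|x'\|)\|x-x'\|^2+\tfrac12(\|x\|-\|x'\|)(\|x\|^2-\|x'\|^2),$$
so $\|\Gamma(x)-\Gamma(x')\|\ge\frac12(\|x\|+\|x'\|)\|x-x'\|$. If $y$ is balanced, then $\frac1r\sum_j\|y_i-y_j\|\ge\|y_i\|$. Applying (A.1) to $y$ and to $\Gamma(y)$ gives, for balanced $y$,
$$\mathrm{TV}(y)\ge\frac h2\sum_i\|y_i\|,\qquad\mathrm{TV}(\Gamma(y))\ge\frac h2\|y\|^2.\tag{A.2}$$

The compact convex set $\{AF:\max_e\|F_e\|\le\tau/4\}$ has support function $\frac\tau4\mathrm{TV}$. Since $\delta$ is balanced, the first inequality in (A.2) gives $\langle\delta,y\rangle\le\frac\tau4\mathrm{TV}(y)$ for all $y$. So $\delta$ lies in this set, and Slater's condition holds for
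$$\min_F\ \tfrac12\|F-u\|^2\quad\text{subject to}\quad AF=\delta,\quad\|F_e\|^2\le\tau^2.$$

Let $F$ be the solution and put $\Delta=F-u$. By the optimality conditions, there are a balanced $y$ and numbers $\lambda_e\ge0$ such that, for $e=(i,j)$,
$$y_i-y_j=\Delta_e+\lambda_eF_e,\qquad\lambda_e=0\ \text{ unless }\ \|F_e\|=\tau.$$
If $\|F_e\|=\tau$, then $\langle F_e,\Delta_e\rangle\ge0$. Therefore
$$\|\Delta\|^2\le\langle A^Ty,\Delta\rangle=\langle y,\delta-Au\rangle\le\|y\|\,\|\delta-Au\|.\tag{A.3}$$

It remains to bound $\|y\|$. The Jacobian of $\Gamma$ at $x$ is symmetric, with eigenvalues in $[\|x\|,2\|x\|]$. Integrating along the segment from $y_j$ to $y_i$ gives
$$g_e:=\Gamma(y_i)-\Gamma(y_j)=M_e(\Delta_e+\lambda_eF_e),$$
where $M_e$ is symmetric, $m_eI\preceq M_e\preceq2m_eI$, and $0\le m_e\le\frac12(\|y_i\|+\|y_j\|)$. It follows that
$$\langle F_e,g_e\rangle\ge\lambda_em_e\tau^2-2m_e\tau\|\Delta_e\|,\qquad\tau\|g_e\|\le2\lambda_em_e\tau^2+2m_e\tau\|\Delta_e\|.$$
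Hence $\tau\|g_e\|\le2\langle F_e,g_e\rangle+6m_e\tau\|\Delta_e\|$.

We sum this over the edges. We have $\sum_e\langle F_e,g_e\rangle=\langle\delta,\Gamma(y)\rangle\le\frac{\tau h}8\|y\|^2$ and $\sum_em_e^2\le\frac d2\|y\|^2$. With (A.2), this yields
$$\frac{\tau h}2\|y\|^2\le\frac{\tau h}4\|y\|^2+6\tau\sqrt{d/2}\,\|y\|\,\|\Delta\|.$$
Thus $\|y\|\le17\sqrt d\,\|\Delta\|/h$. Substituting into (A.3) proves the lemma. ∎

## Appendix B. Proof of Lemma 2

All norms and inner products in this proof are normalized as in $\|\cdot\|_{\rm av}$. Differences such as $F-z^t$ are taken on $\mathcal E$ only.

Since $2\sigma=\tau h/8$, Lemma 1 supplies a flow $F$ for $\delta$ and $u$. Let $u^t,z^t,w^t$ be the variables of iteration $t$, with $u^0=z^0=u$. Define
$$a^t=v-\operatorname{div}u^t-[c],\qquad b^t=v-\operatorname{div}z^t-[c],\qquad\bar w^t=w^t-[c],\qquad X=\|v-\delta-[c]\|.$$
Then $a^t=(1-\theta_t)a^{t-1}+\theta_tb^t$ and $a^t-\bar w^t=\theta_t(b^t-b^{t-1})$. We expand
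$$\|a^t\|^2=2\langle\bar w^t,a^t\rangle-\|\bar w^t\|^2+\|a^t-\bar w^t\|^2,$$
and use $2\langle\bar w^t,a^{t-1}\rangle-\|\bar w^t\|^2\le\|a^{t-1}\|^2$. This gives
$$\|a^t\|^2\le(1-\theta_t)\|a^{t-1}\|^2+\theta_t\big(2\langle\bar w^t,b^t\rangle-\|\bar w^t\|^2\big)+\theta_t^2\|b^t-b^{t-1}\|^2.\tag{B.1}$$

By (6) and $AF=\delta$, the vector $b^t-A(F-z^t)$ has norm at most $X+\nu$. Since $A^T[c]=0$,
$$2\langle\bar w^t,b^t\rangle-\|\bar w^t\|^2\le(X+\nu)^2+2\langle A^Tw^t,F-z^t\rangle.\tag{B.2}$$
On $\mathcal E$, the flow $z^t$ is the projection of $z^{t-1}+\frac t{8d}A^Tw^t$ onto a convex set containing $F$. Therefore
$$2t\langle A^Tw^t,F-z^t\rangle\le8d\big(\|F-z^{t-1}\|^2-\|F-z^t\|^2-\|z^t-z^{t-1}\|^2\big).\tag{B.3}$$
The squared operator norm of $A$ is at most $2d$, so (6) also gives
$$\|b^t-b^{t-1}\|^2\le4d\|z^t-z^{t-1}\|^2+8\nu^2.\tag{B.4}$$

Multiply (B.1) by $W_t=t(t+1)/2$. Note that $W_t(1-\theta_t)=W_{t-1}$, $W_t\theta_t=t$ and $W_t\theta_t^2\le2$. After inserting (B.2)–(B.4), the terms in $\|z^t-z^{t-1}\|^2$ cancel, and
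$$W_t\|a^t\|^2\le W_{t-1}\|a^{t-1}\|^2+t(X+\nu)^2+8d\big(\|F-z^{t-1}\|^2-\|F-z^t\|^2\big)+16\nu^2.$$
Summing over $t\le T$ gives
$$\|a^T\|^2\le(X+\nu)^2+\frac{32\nu^2}{T+1}+\frac{16d}{T^2}\|F-u\|^2.$$
Since $T\ge272D$, the first two terms add up to at most $(X+2\nu)^2$. By Lemma 1, the last is at most $(68D/T)^2\|\delta-Au\|^2\le\frac1{16}\|\delta-Au\|^2$. ∎

## Appendix C. Proof of Lemma 3

Put
$$\xi_i^t=\nabla f_i^{k+t}(\tilde x^{(k+t)*}),\qquad\delta_i=-\frac\eta{2(K+1)}\sum_{t=1}^Kt\,\xi_i^t.$$
The vector $\delta$ is balanced by (1), and $\|\delta_i\|\le K\eta G/4=\sigma$. We fix an agent, drop its index, and write $\epsilon=y-c$.

*A fixed minimizer.* Suppose first that $\tilde x^{(k+t)*}=c$ for $t=1,\dots,K$. We claim that
$$\|\epsilon+s-\delta\|^2+\tfrac18\|s-\delta\|^2\le(1-\gamma)\|\epsilon\|^2+20\sigma^2\mathbf 1_{K>1}.\tag{C.1}$$
For any $x$, the vector $g=\nabla f^{k+t}(x)-\xi^t$ satisfies
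$$\langle g,x-c\rangle\ge\mu\|x-c\|^2,\qquad\langle g,x-c\rangle\ge2\eta\|g\|^2,\tag{C.2}$$
by strong convexity and cocoercivity.

If $K=1$, then $s-\delta=-\eta g/4$ with $x=y$. By (C.2), the left side of (C.1) equals
$$\|\epsilon\|^2-\frac\eta2\langle g,\epsilon\rangle+\frac{9\eta^2}{128}\|g\|^2\le\Big(1-\frac{\eta\mu}8\Big)\|\epsilon\|^2.$$
This is the claim, because $\gamma=K\eta\mu/8$.

For general $K$, (C.2) and $\|g+\xi^t\|^2\le2\|g\|^2+2G^2$ give
$$\|x-\eta\nabla f^{k+t}(x)-c\|^2\le(1-\eta\mu)\|x-c\|^2-2\eta\langle\xi^t,x-c\rangle+2\eta^2G^2.\tag{C.3}$$
Let $V_t=(t+1)\|\epsilon+q^t\|^2+\|q^t\|^2$. Expanding the squares shows that
$$V_t\le t\,\big\|\epsilon+\tfrac{t+1}tq^t\big\|^2+\|\epsilon\|^2.$$
The first squared norm on the right is the left side of (C.3) at $x=y+q^{t-1}$. We use $t\eta\mu\le\frac12$, together with
$$\|\epsilon+q^{t-1}\|^2\ge\tfrac12\|\epsilon\|^2-\|q^{t-1}\|^2,\qquad2t\eta G\|q^{t-1}\|\le\tfrac12\|q^{t-1}\|^2+2t^2\eta^2G^2.$$
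These give
$$V_t\le V_{t-1}+\big(1-\tfrac12t\eta\mu\big)\|\epsilon\|^2-2t\eta\langle\xi^t,\epsilon\rangle+2t(t+1)\eta^2G^2.$$
Sum over $t$, starting from $V_0=\|\epsilon\|^2$, and divide by $K+1$. Since $q^K=2s$ and $\frac23K(K+2)\eta^2G^2\le32\sigma^2$,
$$\|\epsilon+2s\|^2\le(1-2\gamma)\|\epsilon\|^2+4\langle\delta,\epsilon\rangle+32\sigma^2.$$
Equivalently, $2\langle\epsilon,s-\delta\rangle+2\|s\|^2\le-\gamma\|\epsilon\|^2+16\sigma^2$. Since $\frac98\|s-\delta\|^2\le2\|s\|^2+4\sigma^2$, (C.1) follows.

*A moving minimizer.* Let $\Delta_t=\tilde x^{(k+t)*}-c$ for $t\ge1$, and let $\Delta_0=0$. Let $\check q^t$ and $\check s$ be produced by the same local steps with the shifted costs $f^{k+t}(\cdot+\Delta_t)$. These have gradient $\xi^t$ at $c$, so (C.1) holds for $\check s$.

The map $\Phi_t(x)=x-\eta\nabla f^{k+t}(x)$ is nonexpansive, and
$$q^t-\check q^t-\Delta_t=\frac t{t+1}\big[\Phi_t(y+q^{t-1})-\Phi_t(y+\check q^{t-1}+\Delta_t)\big]-\frac{\Delta_t}{t+1}.$$
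Thus $\|q^t-\check q^t-\Delta_t\|$ increases by at most $2\Theta$ per step. It follows that $\|s-\check s\|\le\frac32K\Theta$.

Average (C.1) for $\check s$ over the agents and take square roots. Replacing $\check s$ by $s$ changes the left side by at most $\sqrt{9/8}\cdot\frac32K\Theta\le2K\Theta$. This proves (8). ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

All norms of stacked vectors in this appendix are $\|\cdot\|_{\rm av}$.

*Warm start.* Let $\bar s$ be the mean of the $\hat s_i$, and put $\hat\delta=\hat s-[\bar s]$. This vector is balanced, with $\max_i\|\hat\delta_i\|\le2\sigma$ and $\|\hat\delta\|\le\sigma$. Let $\rho_l=\|\hat\delta-Au\|$ after $l$ calls of Algorithm 1.

Apply Lemma 2 with $v=\hat s$, $c=\bar s$ and $\delta=\hat\delta$, and then use (6). This gives $\rho_{l+1}\le\rho_l/4+3\nu$, so
$$\rho_S\le4^{-S}\sigma+4\nu.$$

Now take $c$ and $\delta$ from Lemma 3. Clipping and subtracting the mean are both nonexpansive, and both leave $\delta$ unchanged. Hence $\|\hat\delta-\delta\|\le\|s-\delta\|$. At the end of the warm start, therefore,
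$$\|\delta-Au\|\le\|s-\delta\|+4^{-S}\sigma+4\nu.\tag{D.1}$$

*Update.* Let $y^+$ be the new value of $y$. Lemma 2 with $v=y+s$, inequality (D.1) and the triangle inequality in $\mathbb R^2$ give
$$\|y^+-[c]\|\le\Big(\|y+s-\delta-[c]\|^2+\tfrac18\|s-\delta\|^2+\tfrac1816^{-S}\sigma^2\Big)^{1/2}+3\nu.$$
By Lemma 3 and (6),
$$\|y^+-[c]\|\le\big((1-\gamma)\|y-[c]\|^2+\omega^2\sigma^2\big)^{1/2}+2K\Theta+48\beta\sigma.\tag{D.2}$$

*Recursion.* Let $a_n$ be the distance from $y$, after $n$ epochs, to $[\tilde x^{(nP+1)*}]$. Put $a_\circ=\omega\sigma/\sqrt\gamma$. The function $a\mapsto((1-\gamma)a^2+\gamma a_\circ^2)^{1/2}$ is increasing on $a\ge0$, is $(1-\gamma/2)$-Lipschitz, and fixes $a_\circ$. The minimizer moves by at most $P\Theta$ per epoch. Hence (D.2) implies
$$(a_{n+1}-a_\circ)_+\le(1-\gamma/2)(a_n-a_\circ)_++3P\Theta+48\beta\sigma.$$
Since $\sigma=2\gamma R$ and $\gamma=K/(16\kappa)$,
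$$a_n\le(1-\gamma/2)^na_0+\frac\omega2\sqrt{\frac K\kappa}\,R+\frac{96\kappa P}K\Theta+192\beta R.$$
Finally, $a_0\le e^0+\Theta$ and $e^k\le a_{\lfloor k/P\rfloor}+P\Theta$. As $K\le\kappa$, this proves (9).

*Corollary 1.* Local gradient descent satisfies
$$\|x_i^k-\tilde x^{k*}\|\le(1-1/\kappa)\big(\|x_i^{k-1}-\tilde x^{(k-1)*}\|+\Theta\big)+G/L.$$
Its limiting error is thus at most $\kappa\Theta+R$, which settles the first case.

In the second case, $4^{-S}R/\sqrt\kappa\le\kappa D\Theta$ and $\kappa P\Theta=O(\Psi)$.

In the third case, $\Psi<R$ implies $Y>1$, so $1\le K\le\kappa$. Moreover,
$$\sqrt{K/\kappa}\,R\le Y^{-1/3}R=\Psi,\qquad\frac{\kappa P}K\Theta\le\kappa\Theta+2Y^{2/3}T\Theta=\kappa\Theta+O(\Psi).$$
In these last two cases, (9) gives the result. ∎

## Appendix E. Proof of Lemma 4

We construct a random cycle of $2NT_0$ slots and repeat it with independent randomness. Time is counted from the start of a cycle, when the minimizer is $0$. Put $J=2N-1$, $B=NT_0\vartheta$ and $\rho_W=|W|/r$. Let $v_1,\dots,v_J$ be a uniformly random orthonormal family in $\mathbb R^p$.

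*The costs.* Slot $k\le NT_0$ belongs to phase $j=\lceil k/T_0\rceil$. With $b=J-j$ and $s=k\vartheta/\sqrt J$, define
$$x^*=s\sum_{l\le J}v_l,\qquad\hat x=s\sum_{l<j}v_l,\qquad a=\mu s(2b+1)v_j,\qquad g=\mu s\Big(2b\,v_j-\sum_{l>j}v_l\Big).$$
Then
$$\mu(x^*-\hat x)+g=a,\qquad\langle g,x^*\rangle=\mu s^2b,\qquad\|g\|^2=\mu^2s^2(4b^2+b).\tag{E.1}$$

If $N=1$, then $g=0$ and we set $H=H_0=0$. Otherwise $b\ge1$, and we put
$$\alpha=\tfrac14\mu s^2b,\qquad\Lambda=\|g\|^2/\alpha=4\mu(4b+1)\le40\mu(N-1),$$
$$\varphi_0(y)=\|g\|\,(\|y\|-B)_+,\qquad\varphi(y)=\max\{\varphi_0(y),\ \langle g,y\rangle-2\alpha\}.$$
Let $H(y)=\min_{y'}\{\varphi(y')+\frac\Lambda2\|y-y'\|^2\}$, and define $H_0$ from $\varphi_0$ in the same way. These Moreau envelopes are convex and $\Lambda$-smooth. The gradient at $y$ is $\Lambda(y-y')$, where $y'$ is the minimizing point. The function $H_0$ does not depend on the vectors $v_l$. We need two further properties.

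(i) *$\nabla H(x^*)=g$.* The point $y'=x^*-g/\Lambda$ satisfies $\langle g,y'\rangle=3\alpha$ and $\|y'\|\le\|x^*\|\le B$. Hence $g\in\partial\varphi(y')$, and $y'$ is the minimizing point for $x^*$.

(ii) *Fix $0<\varepsilon\le\frac12$ such that $\varepsilon\|g\|B\le2\alpha$ in all slots $k\le NT_0$. If $|\langle g,y\rangle|\le\varepsilon\|g\|\|y\|$, then $\nabla H(y)=\nabla H_0(y)$.* The minimizing point $y'$ for $\varphi_0$ is a multiple of $y$. So $\langle g,y'\rangle\le\varepsilon\|g\|\|y'\|\le2\alpha+\varphi_0(y')$, and $\varphi(y')=\varphi_0(y')$. Since $\varphi\ge\varphi_0$, the same point is minimizing for $\varphi$.

The number $\varepsilon$ can be chosen independently of $p$ and of the $v_l$. For $N=1$ we take $\varepsilon=\frac12$. The costs in slot $k$ are
$$f_i^k(y)=\frac\mu2\|y-\hat x\|^2-\frac{\mathbf 1_{i\in I}}\rho\langle a,y\rangle+\frac{\mathbf 1_{i\in W}}{\rho_W}H(y).\tag{E.2}$$
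In the remaining $NT_0$ slots, all agents have the cost $\frac\mu2\|y-x^*\|^2$, with $x^*$ returning to $0$ at speed $\vartheta$.

*The assumptions.* The costs (E.2) are $\mu$-strongly convex and have smoothness constant at most $\mu(1+80(N-1))\le L$. By (E.1) and (i), their sum is minimized at $x^*$, which moves at speed $\vartheta$.

In case (b), all gradients vanish at $x^*$. In case (a), $I$ and $W$ are disjoint, so $\rho\le\rho_W$. Also $\|g\|\le\|a\|\le2\sqrt J\mu B\le3\sqrt N\mu B$. Each gradient at $x^*$ thus has norm at most
$$\mu B+3\sqrt N\mu B/\rho\le4\sqrt N\mu B/\rho\le G.$$

*What the agents can learn.* Condition on all earlier cycles and on all the randomness of the algorithm. Consider the *ideal run*, in which $H$ is replaced by $H_0$ during this cycle.

In that run, everything before phase $j$ is a function of $v_1,\dots,v_{j-1}$. During phase $j$, the only new dependence is on $v_j$, and it enters through the gradients evaluated in $I$. Hence every point queried by an agent of $W$ in phase $j$ is a function of $v_1,\dots,v_{j-1}$. In case (a) this holds because information travels one edge per slot. In case (b) it holds because a phase has only one slot.

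Likewise, the outputs of $W$ in slot $NT_0$ are functions of $v_1,\dots,v_{j_0-1}$, where $j_0=N$ in case (a) and $j_0=N+1$ in case (b). In that slot, put $\zeta=s\sum_{l\ge j_0}v_l$. Then
$$\|\zeta\|^2=B^2(J-j_0+1)/J\ge B^2/3.$$

Given $v_1,\dots,v_{j-1}$, the direction of a nonzero $g$ in phase $j$ is uniform on the unit sphere of a subspace of dimension at least $p-J$. The same is true of $\zeta$ given $v_1,\dots,v_{j_0-1}$. By Chebyshev's inequality, each of the following statements fails with probability at most $1/(\varepsilon^2(p-J))$:

- $|\langle g,y\rangle|\le\varepsilon\|g\|\|y\|$, for a given query $y$ of an agent in $W$ in a slot $k\le NT_0$;
- $|\langle\zeta,y_i\rangle|\le\varepsilon\|\zeta\|\|y_i\|$, for $y_i=x_i^{NT_0}-(x^*-\zeta)$ and a given $i\in W$.

There are at most $r(NT_0+1)$ such statements. For large $p$, they all hold with probability at least $\frac12$.

On that event, (ii) and induction on the slots show that the real run equals the ideal run up to slot $NT_0$. For $i\in W$ we then have
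$$\|x_i^{NT_0}-x^*\|^2=\|y_i-\zeta\|^2\ge(1-\varepsilon^2)\|\zeta\|^2\ge B^2/4.$$
Therefore $e^{NT_0}\ge B/\sqrt8\ge B/3$.

Each cycle produces this error with conditional probability at least $\frac12$. So, almost surely, infinitely many cycles do. By Fubini's theorem, some fixed realization of the costs has the same property for almost every choice of the algorithm's randomness. ∎

## Appendix F. Proof of Lemma 5

For a real function $f$ on the vertices of a graph, let $\mathrm{TV}(f)=\sum_{(i,j)}|f_i-f_j|$, summed over the edges. A graph has edge expansion at least $h$ if and only if
$$\mathrm{TV}(f)\ge h\min_c\sum_i|f_i-c|\quad\text{for all }f.$$
One direction follows from the level sets above and below a median, and the other from indicator functions.

There is an absolute $h_0\in(0,1]$ such that, for every even $n_0\ge4$, some cubic graph $X$ on $n_0$ vertices has expansion at least $h_0$. For large $n_0$ this follows from [24]. For the finitely many other sizes, any connected cubic graph will do after decreasing $h_0$.

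*Blow-ups.* Take a base graph with expansion at least $h_1>0$. Replace each vertex by a cluster of $q$ agents, and join adjacent clusters completely. We claim that the result has expansion at least
$$q/(4+1/h_1).\tag{F.1}$$
Let $\bar f_a$ be the mean of $f$ on cluster $a$, and let $\mathrm{TV}_{aa'}$ be the variation of $f$ on the edges between adjacent clusters $a$ and $a'$. By convexity,
$$\mathrm{TV}_{aa'}\ge q\sum_{i\in a}|f_i-\bar f_{a'}|\ge q^2|\bar f_a-\bar f_{a'}|.$$
Hence $\sum_{i\in a}|f_i-\bar f_a|\le2\,\mathrm{TV}_{aa'}/q$. Choosing one neighbor $a'$ for each $a$ gives $\sum_a\sum_{i\in a}|f_i-\bar f_a|\le4\,\mathrm{TV}(f)/q$. Also, $q\min_c\sum_a|\bar f_a-c|\le\mathrm{TV}(f)/(qh_1)$. Adding the two bounds proves (F.1).

*Part (a).* Let $q=\lfloor d/3\rfloor\ge d/4$ and $\ell=\lfloor qh_0/(8h)\rfloor$. Since $D\ge32/h_0$, we have $\ell\ge1$ and $h_0D/64\le\ell\le D$. Take $X$ with $n_0=4\cdot5^m$, and replace each edge by a path with $\ell$ edges.

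Let $c$ be a median of $f$ on the original vertices. These vertices contribute at most $\mathrm{TV}(f)/h_0$ to $\sum_i|f_i-c|$. An interior vertex of a path contributes at most the contribution of one endpoint plus the variation along the path. The total is at most
$$(3\ell-2)\,\mathrm{TV}(f)/h_0+(\ell-1)\,\mathrm{TV}(f)\le4\ell\,\mathrm{TV}(f)/h_0.$$
By (F.1), the blow-up of this graph has expansion at least $qh_0/(8\ell)\ge h$. Its degrees are at most $3q\le d$.

The subdivided graph has between $n_0\ell$ and $\frac32n_0\ell$ vertices. Fix an edge $e$ of $X$, and let $I$ consist of the clusters on its path. Then $|I|/r\ge2/(3n_0)=1/(6\cdot5^m)$.

At most $5^m$ edges lie within distance $m$ of $e$ in the line graph of $X$. Their paths contain at most $2\ell\cdot5^m=n_0\ell/2$ vertices. Let $W$ consist of all clusters outside these paths, so that $|W|\ge r/2$. A shortest route from $I$ to $W$ traverses at least $m$ complete paths and then at least one more edge. Hence $\operatorname{dist}(I,W)>m\ell$.

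*Part (b).* Put $\beta'=\min\{\beta,1\}$, and let $n_0$ be the least even integer with $n_0\ge49/(h_0\beta')^2$. Take two copies $X_+$ and $X_-$ of $X$, and a new vertex $Z$ joined to one vertex in each copy. Blow up this graph with $q=\lceil6h/h_0\rceil\le7h/h_0$. The degrees are at most $4q\le d$.

Fix a unit vector $v$. Give the agents of $X_\pm$ the static cost $\frac\mu2\|y\mp Rv\|^2$, and those of $Z$ the cost $\frac\mu2\|y\|^2$. In instance $\pm$, the agents of $X_\mp$ are malfunctioning, but they behave exactly as the algorithm prescribes for their costs. The two instances therefore have identical executions.

The regular base graph is $X$ with one pendant vertex. Its expansion is at least $h_0/2$, because the pendant vertex contributes at most its neighbor's contribution plus the variation on its edge. By (F.1), the regular network has expansion at least $qh_0/6\ge h$. The left side of (4) equals $q/\sqrt{n_0+1}\le\beta h$.

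The two minimizers are $\pm\hat x$, where $\hat x=\frac{n_0}{n_0+1}Rv$, and Assumption 3 holds. Every agent of $Z$ satisfies $\|x_i^k-\hat x\|^2+\|x_i^k+\hat x\|^2\ge2\|\hat x\|^2$. Since $n_0+1\le52/(h_0\beta')^2$, the errors in the two instances obey
$$(e_+^k)^2+(e_-^k)^2\ge\frac{2\|\hat x\|^2}{n_0+1}\ge\Big(\frac{h_0\beta'R}6\Big)^2.$$
So $e_+^k+e_-^k\ge h_0\beta'R/6$ at all times, and one of the instances has the stated error. ∎

## Appendix G. Proof of Theorem 2

We have $E_*\le\kappa\Theta+\min\{\beta,1\}R+\min\{R,\Psi\}$. It suffices to obtain a constant multiple of each term separately, and then choose the network for the largest. The second term is covered by Lemma 5(b).

For the third term, set
$$\chi=\min\{\kappa,\max\{1,Y^{2/3}\}\},\qquad N=1+\Big\lfloor\frac{\chi-1}{80}\Big\rfloor\in\Big[\frac\chi{81},\chi\Big],$$
$$m=1+\big\lfloor\log_{120}\max\{1,Y/\kappa^{3/2}\}\big\rfloor,\qquad\vartheta=\frac{\Theta\min\{1,Y\}}{120}.$$
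Use the network of Lemma 5(a), with $T_0=m\ell$. Since $24m5^m\le120^m$ and $\ell\le D$,
$$\frac{4\mu N^{3/2}T_0\vartheta}\rho\le120^{m-1}\chi^{3/2}\min\{1,Y\}\,\mu D\Theta\le Y\mu D\Theta=G.$$
The second inequality is immediate in each of the ranges $Y\le1$, $1<Y\le\kappa^{3/2}$ and $Y>\kappa^{3/2}$.

Lemma 4(a) now gives an error of at least an absolute constant times $\chi mD\Theta\min\{1,Y\}$. In the first range this quantity equals $R$, and in the second it equals $\Psi$. In the third it is at least a constant multiple of $\Psi$.

For the first term, suppose that $\kappa\ge81$. Apply Lemma 4(b) on any network from Lemma 5(a), with $\vartheta=\Theta$ and $N=1+\lfloor(\kappa-1)/80\rfloor\ge2$. The error is at least $\kappa\Theta/243$.

If instead $\kappa<81$ and $\Theta\le R$, then $\min\{R,\Psi\}\ge\min\{R,D\Theta\}\ge\Theta$. The first term is then at most 81 times the third. ∎

## Appendix H. Proof of Proposition 1

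Fix a unit vector $v$ and signs $\varsigma_i\in\{\pm1\}$ with $\sum_i\varsigma_i=0$. Take
$$f_i^k(y)=\tfrac\mu2\|y-k\Theta v\|^2+\varsigma^k\varsigma_iG\langle v,y\rangle,\qquad\varsigma^k\in\{\pm1\}.$$
The assumptions hold with $\tilde x^{k*}=k\Theta v$.

Given the past, the two choices of $\varsigma^k$ produce iterates at distance $2\alpha G$ in $\|\cdot\|_{\rm av}$. One of them gives $e^k\ge\alpha G$, and we make that choice in every slot.

The sign terms in (10) cancel in the network mean $\bar x^k$. Hence
$$\bar x^k-\tilde x^{k*}=(1-\alpha\mu)\big(\bar x^{k-1}-\tilde x^{(k-1)*}-\Theta v\big).$$
The norm of this vector tends to $(1-\alpha\mu)\Theta/(\alpha\mu)\ge\Theta/(2\alpha\mu)$, and it is a lower bound on $e^k$. Therefore
$$\limsup_ke^k\ge\max\Big\{\alpha G,\ \frac\Theta{2\alpha\mu}\Big\}\ge\sqrt{R\Theta/2}.\qquad∎$$
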